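# A Short Proof of Variance Reduction in Fully Distributed Pairwise Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ agents hold one real number each, and that in every step two agents, drawn independently and uniformly, replace their numbers by their average. Kowalczyk, Jelasity and Eiben showed that $k$ steps multiply the expected variance by exactly $(1-1/n)^k$. We prove this by counting: in expectation, a step removes two full shares of the variance and puts back two half shares. The argument adapts the gain–loss bookkeeping of kinetic theory. It needs no formula for the loss caused by a given pair, no matrices and no limit in $n$.

## 1 Introduction

Repeated averaging of random pairs is one of the simplest ways for a peer-to-peer network to learn the mean of its data. Kowalczyk, Jelasity and Eiben [7] use averaging as a building block for distributed data mining. Their main mathematical result, and the only one they state formally, is Lemma 1 of [7]. It gives the exact rate at which the expected variance decreases.

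In this paper we prove that result at full strength, for every number of agents, all real initial values and every number of steps. The usual proof first expresses the loss of variance through the difference of the two selected values [1, 7, 8]. Other proofs use the expected averaging matrix [4] or follow each coordinate separately [6]. We will see that it is enough to take the expectation of what is removed and of what is inserted.

This way of counting is not new. It underlies the rate equation of Ben-Naim and Krapivsky for infinitely many agents [2, 3]. The closest work is that of Cao [5]. In the remark after his Theorem 1, he derives the decay of variance in the infinite, continuous-time system from the fact that averaging two independent copies halves the variance. In his appendix he also writes the gain–loss balance for finitely many agents, in order to pass to the limit. Our contribution is to put these two observations together for a single discrete step, where they give the exact finite result directly.

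Section 2 fixes the model. Section 3 contains the proof and compares it with earlier ones. Section 4 applies the same count to the third moment, and Section 5 sums up.

## 2 The Averaging Model

### 2.1 Specifications of the Model

The state of the system is a list $V=(v_1,\dots,v_n)$ of real numbers, with repetitions allowed. Its mean and variance are

$$\mu=\frac1n\sum_{i=1}^n v_i,\qquad \operatorname{Var}(V)=\frac1n\sum_{i=1}^n (v_i-\mu)^2 .$$

An *averaging operation* draws two positions $I$ and $J$ independently and uniformly from $\{1,\dots,n\}$. We write

$$X=v_I,\qquad Y=v_J,\qquad Z=\frac{X+Y}{2}.$$

The operation stores $Z$ at positions $I$ and $J$, and the resulting list is called $W$. The sum of the entries is preserved. If $I=J$, then $W=V$. Successive operations use fresh, independent draws.

### 2.2 An Example: Two Agents

Let $V=(0,1)$. With probability $1/2$ the positions coincide and nothing changes. Otherwise the variance drops to $0$. The expected variance is therefore halved, in agreement with the factor $1-1/n$.

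Distinct positions would give the factor $0$. So the random selection in [7] has to be read as selection with replacement, which is also what the proof there requires. We return to distinct positions in Section 3.2.

## 3 Calculating the Variance

### 3.1 Independent Selection

Think of the sum of squared deviations as $n$ shares, each of size $\operatorname{Var}(V)$. In expectation, a random entry is worth one share, and the average of two independent entries is worth half a share. An operation thus trades two shares for two halves and leaves $n-1$.

**Lemma 1** (Kowalczyk, Jelasity and Eiben). *Let $V$ be a list of $n\ge1$ real numbers, and let $W$ result from one averaging operation with independent uniform positions. Then*

$$E[\operatorname{Var}(W)]=\Big(1-\frac1n\Big)\operatorname{Var}(V).$$

*After $k$ such operations the expected variance is $(1-1/n)^k\operatorname{Var}(V)$.*

**Proof.** Measure all values from the common mean of $V$ and $W$, and put $\sigma^2=\operatorname{Var}(V)$. The operation removes $X$ and $Y$ and inserts $Z$ twice, so

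$$n\operatorname{Var}(W)=n\sigma^2-X^2-Y^2+2Z^2. \tag{1}$$

This holds for $I=J$ too, since then $X=Y=Z$. We have $E[X^2]=E[Y^2]=\sigma^2$. Since $X$ and $Y$ are independent with mean $0$, we also have $E[Z^2]=(\sigma^2+\sigma^2)/4=\sigma^2/2$. Hence

$$nE[\operatorname{Var}(W)]=(n-1-1+1)\,\sigma^2=(n-1)\,\sigma^2 .$$

Applying this at each step, conditionally on the current list, gives the factor $(1-1/n)^k$. ∎

In particular, a cycle of $n$ operations multiplies the expected variance by $(1-1/n)^n$, which tends to $1/e$ as $n$ grows.

### 3.2 Distinct Selection

The version with distinct positions, which appears in Proposition 2.1 and Corollary 2.2 of [6], follows by conditioning.

**Corollary 1.** *Let $n\ge2$, and let each operation use a uniformly chosen pair of distinct positions, independently of earlier choices. After $k$ operations the expected variance is $\big(1-\frac1{n-1}\big)^k\operatorname{Var}(V)$.*

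**Proof.** Such an operation is the operation of Lemma 1 conditioned on $I\ne J$. The event $I=J$ has probability $1/n$ and leaves $V$ unchanged, so

$$\Big(1-\frac1n\Big)\operatorname{Var}(V)=\frac1n\operatorname{Var}(V)+\Big(1-\frac1n\Big)E[\operatorname{Var}(W)\mid I\neq J].$$

Thus $E[\operatorname{Var}(W)\mid I\ne J]=\frac{n-2}{n-1}\operatorname{Var}(V)$, and we iterate as before. ∎

### 3.3 Comparison with Earlier Proofs

The shortest earlier proof of Lemma 1 that we know is the original one [7]. It starts from the same balance (1) and then makes two calculations. The first expands and regroups three squares to obtain

$$(x-\mu)^2+(y-\mu)^2-2\Big(\frac{x+y}2-\mu\Big)^2=\frac{(x-y)^2}{2}. \tag{2}$$

The second uses independence to evaluate $E[(X-Y)^2]$.

Our proof omits the first calculation. In place of the second it uses the equally short evaluation $\operatorname{Var}((X+Y)/2)=\operatorname{Var}(V)/2$. This is the very fact that [7] uses for agents acting simultaneously, so one calculation now serves for both the simultaneous and the sequential algorithm.

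The other routes are longer for this problem. The method of [4] observes that the averaging matrix is an orthogonal projection, computes its expectation and finds the relevant eigenvalue. The proof in [6] computes the expected square of each coordinate, simplifies it and sums over the coordinates.

Identity (2) and the matrix method remain useful on general graphs [1, 4, 8]. There the two selected values are usually dependent, and our evaluation of $E[Z^2]$ does not apply.

## 4 An Illustrative Example: The Third Moment

Identity (2) is specific to squares, whereas the balance behind (1) holds for any function of the entries. To illustrate this, consider the third central moment

$$M(V)=\frac1n\sum_{i=1}^n(v_i-\mu)^3 .$$

For infinitely many agents, higher moments are studied in [2].

**Lemma 2.** *Let $V$ be a list of $n\ge1$ real numbers. After $k$ averaging operations with independent uniform positions, the expected third central moment is $\big(1-\frac{3}{2n}\big)^kM(V)$.*

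**Proof.** Measure all values from the mean. As in (1),

$$nM(W)=nM(V)-X^3-Y^3+2Z^3 .$$

Here $E[X^3]=E[Y^3]=M(V)$. Independence gives $E[X^2Y]=E[XY^2]=0$, so $E[Z^3]=M(V)/4$. Therefore $nE[M(W)]=(n-1-1+\tfrac12)M(V)$, and we iterate. ∎

## 5 Summary and Conclusions

We have obtained the exact factor $(1-1/n)^k$ of [7], for independent uniform selection, from the count $n-1-1+1$. Apart from linearity of expectation and conditioning, the proof uses only that the average of two independent copies has half their variance.

The original proof was already short, so the saving is modest: one of its two calculations disappears. The ingredients are known from the kinetic treatment of averaging [2, 3, 5]. Applied to a single step of the finite system, they also give the rate for distinct positions and the exact decay of the expected third central moment.
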